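\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ko}{\mathcal K}
\newcommand{\T}{\mathsf T}
\newcommand{\ph}{\varphi}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\un}{\mathbf e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Qnorm}[1]{\lVert #1\rVert_{Q^{-1}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Sharp Input-to-State Stability Gains for Invariant-Prior Estimation\\ without Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
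\maketitle

\begin{abstract}
Koopman predictors can be adapted without persistent excitation by the invariant-prior estimator, a Kalman filter that forgets toward an offline model with a persistence factor $\rho$. Its error is known to be input-to-state stable for all regressor sequences, but the known overshoot constant and the three known gains diverge as $\rho\to1$. We improve all four under the same assumptions. The gain of the prior offset drops from order $(1-\rho)^{-1/2}$ to its optimal value, which is independent of $\rho$. The gain of the plant variation drops from order $(1-\rho)^{-3/2}$ to $(1-\rho)^{-1}$. The overshoot drops from order $(1-\rho)^{-1/2}$ to $(1-\rho)^{-1/4}$, with an asymptotically optimal constant in regressor dimension at least two. The gain of the residual drops by a factor of at least $\sqrt{\ee}$, and it is optimal whenever $1-\rho^2$ does not exceed the ratio of the largest prior variance to the noise level. For isotropic priors in dimension at least three, we also show that the optimal trade-off between the offset and variation gains is, after rescaling, asymptotically an astroid. Optimality refers to this estimator and to unrestricted regressor sequences.
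\end{abstract}

\section{Introduction}
A predictive controller built on a Koopman model \citep{Korda2018} has to update that model when the plant changes. The data for the update come from the closed loop and need not be persistently exciting. One therefore wants error bounds that hold for every regressor sequence. The constants in such bounds matter, because they describe what is lost by giving the estimator a long memory.

Many deterministic guarantees for recursive estimators are of a different kind. The ultimate bounds of \citet[Thm.~3]{Lai2023} for least squares with generalized forgetting assume persistent excitation. The $H^\infty$ bounds of \citet{Hassibi2001} and the worst-case analyses of \citet{Moroshko2015} and \citet{Yasini2016} concern accumulated squared output errors. \citet{Kohler2026} bounds the cumulative tracking error of predictive control with projected least-mean-square adaptation, and \citet{Rawlings2026} characterize asymptotic stability of the Kalman filter for time-invariant systems. Pointwise boundedness of the parameter error without excitation is classically obtained by leakage \citep{IoannouSun1996}.

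Back-to-the-prior forgetting \citep{VanVaerenbergh2012,Titsias2024} applies leakage to both the estimate and the covariance. \citet{Lazar2026} extended it to matrix-valued operators, under the name \emph{invariant-prior estimator} (IPE), and proved that its error is exponentially input-to-state stable (ISS), uniformly in the regressors. To our knowledge, the constants of that theorem, listed in Table~\ref{tab:gains}, are the best available. They all diverge as the persistence factor $\rho$ tends to one. In particular, they allow the IPE to be far less accurate than the offline model even for a constant plant and exact data.

\begin{table}[t]\centering\small
\caption{ISS constants for $Q=I$, with $q=1-\rho^2$ and decay rate $\rho$. The numbers in parentheses are for $\rho=0.999$ and $\sigma=1$. The last column summarizes Section~\ref{sec:lower}, where $p$ is the regressor dimension.}\label{tab:gains}
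\medskip
\begin{tabular}{@{}llll@{}}\toprule
Constant & \citet[Thm.~6]{Lazar2026} & Theorem~\ref{thm:iss} & Optimality\\\midrule
overshoot $c$ & $q^{-1/2}$ $(22.4)$ & $\le2+(64\sigma^2q)^{-1/4}$ $(3.7)$ & as $\rho\to1$, for $p\ge2$\\
offset $\gamma_B$ & $q^{-1/2}$ $(22.4)$ & $1$ & always\\
variation $\gamma_D$ & $q^{-1/2}/(1-\rho)$ $(22366)$ & $1/(1-\rho)$ $(1000)$ & in order, given $\gamma_B$, for $p\ge3$\\
residual $\gamma_\xi$ & $\rho\,q^{-1/2}$ $(22.3)$ & $G\le\rho\,(\ee q)^{-1/2}$ $(13.6)$ & for $\sigma^2q\le1$\\
\bottomrule\end{tabular}
\end{table}

In this paper we determine how much of this growth belongs to the estimator. The main tool is an exact scalar identity for the adjoint of the error system. We make three contributions: \emph{(i)}~we improve the overshoot and all three gains, for every prior and every $\rho$ (Theorem~\ref{thm:iss}); \emph{(ii)}~we construct worst-case data that establish the optimality statements of Table~\ref{tab:gains} (Theorem~\ref{thm:lower}); \emph{(iii)}~for isotropic priors and at least three regressor entries, we find the exact asymptotic trade-off between the offset and variation gains (Corollary~\ref{cor:astroid}).

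\section{Preliminaries}\label{sec:prelim}
Consider regressors $\ph_k\in\R^p$, measurements $y_k\in\R^n$ and a predictor $y_k\approx\Ko\ph_k$. For Koopman predictors, $\ph_k$ consists of state and input observables, but no such structure is used here. The IPE is specified by an offline operator $\Ko_0\in\R^{n\times p}$, a prior covariance $Q\succ0$, a noise level $\sigma^2>0$ and $\rho\in(0,1)$. Throughout, $q=1-\rho^2$. Starting from $\Ko_{1|0}=\Ko_0$ and $P_{1|0}=Q$, it computes
\begin{equation}\label{eq:ipe}
\begin{aligned}
P_{k|k}^{-1}&=P_{k|k-1}^{-1}+\ph_k\ph_k^\T/\sigma_k^2,&\qquad \Ko_{k|k}&=\Ko_{k|k-1}+(y_k-\Ko_{k|k-1}\ph_k)L_k^\T,\\
P_{k+1|k}&=\rho^2P_{k|k}+qQ,& \Ko_{k+1|k}&=\Ko_0+\rho(\Ko_{k|k}-\Ko_0),
\end{aligned}
\end{equation}
where $\sigma_k^2=\sigma^2(1+\norm{\ph_k}^2)$ and $L_k=P_{k|k}\ph_k/\sigma_k^2$. Given any comparator sequence $\Ko_k^\star$, the error is $E_k=\Ko_k^\star-\Ko_{k|k-1}$. It is driven by the prior offset $B_k=\Ko_k^\star-\Ko_0$, the variation $D_{k+1}=B_{k+1}-B_k$ and the residual $\xi_k=y_k-\Ko_k^\star\ph_k$ through
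\begin{equation}\label{eq:err}
E_{k+1}=\rho E_k(I-\ph_kL_k^\T)-\rho\,\xi_kL_k^\T+(1-\rho)B_k+D_{k+1},\qquad E_1=B_1.
\end{equation}

We write $\ip{\cdot}{\cdot}$ and $\norm\cdot$ for the Frobenius inner product and norm, $\Qnorm M=\norm{MQ^{-1/2}}$, and $\un_i$ for the $i$th unit row vector. After an orthogonal change of coordinates, $Q=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$. Let $r_i=\lambda_i/\sigma^2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to1$ with $Q$ and $\sigma$ fixed.

\subsection{The error system in adjoint form}
A hat denotes right multiplication by $Q^{-1/2}$, as in $\hat E_j=E_jQ^{-1/2}$. Define
\[
h_j=Q^{1/2}\ph_j/\sigma_j,\qquad \Pi_j=Q^{-1/2}P_{j|j-1}Q^{-1/2},\qquad \Pi_j^+=(\Pi_j^{-1}+h_jh_j^\T)^{-1}.
\]
Then $\Pi_1=I$ and $\Pi_{j+1}=\rho^2\Pi_j^++qI$, so $qI\preceq\Pi_j\preceq I$ by induction \citep[Lemma~3]{Lazar2026}. A vector $h$, with entries $h^{(i)}$, arises from some regressor if and only if
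\begin{equation}\label{eq:adm}
\textstyle\sum_{i=1}^p (h^{(i)})^2/r_i<1,
\end{equation}
and we then call it \emph{admissible}. Lemmas~\ref{lem:adj}--\ref{lem:scale} do not require admissibility.

Fix a final time $k\ge2$. Since $E_k$ depends only on the regressors before time $k$, we set $h_j=0$ for $j\ge k$. We also set $h_j=0$ and $\Pi_j=I$ for $j\le0$. An \emph{adjoint solution} is a sequence $\Lambda_j\in\R^{n\times p}$, $j\in\mathbb Z$, with
\[
\Lambda_j=\rho\,\Lambda_{j+1}\Pi_j^+\Pi_j^{-1}.
\]
It is determined by any one of its terms. We associate with it $X_j=\Lambda_j\Pi_j$, $b_j=X_jh_j$ and $U_j=b_jh_j^\T$.

\begin{lemma}[Adjoint representation]\label{lem:adj}
\emph{(i)}~Every adjoint solution satisfies $X_j=\Lambda_j$ for $j\le1$ and
\begin{equation}\label{eq:rec}
\rho\Lambda_{j+1}=\Lambda_j+U_j,\qquad X_{j+1}=\rho X_j+q\Lambda_{j+1}.
\end{equation}
Moreover, for $1\le k_0<k$, with sums over $k_0\le j<k$,
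\begin{align}
\ip{\hat E_k}{\Lambda_k}&=\ip{\hat E_{k_0}}{\Lambda_{k_0}}+J-\textstyle\sum_j b_j^\T\xi_j/\sigma_j,\label{eq:rep}\\
J&:=\textstyle\sum_j\ip{(1-\rho)\hat B_j+\hat D_{j+1}}{\Lambda_{j+1}}
=\ip{\hat B_k}{\Lambda_k}-\ip{\hat B_{k_0}}{\Lambda_{k_0}}-\sum_j\ip{\hat B_j}{U_j}.\label{eq:J}
\end{align}
\emph{(ii)}~Conversely, let row vectors $\Lambda_j,X_j,U_j$ satisfy $X_1=\Lambda_1$ and, for $1\le j<k$, both \eqref{eq:rec} and
\begin{equation}\label{eq:real}
\textstyle\sum_{i=1}^p(U_j^{(i)})^2/r_i<\ip{U_j}{X_j}.
\end{equation}
Then they belong to an adjoint solution for the admissible vectors $h_j=U_j^\T/b_j$, where $b_j=\ip{U_j}{X_j}^{1/2}$.
\end{lemma}
\begin{proof}
\emph{(i)}~By definition, $X_j=\rho\Lambda_{j+1}\Pi_j^+$. Multiplying by $(\Pi_j^+)^{-1}$ gives the first equation in \eqref{eq:rec}, and $\Pi_{j+1}=\rho^2\Pi_j^++qI$ gives the second. In the scaled coordinates, \eqref{eq:err} reads
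\[
\hat E_{j+1}=\rho\hat E_j\Pi_j^{-1}\Pi_j^+-\rho(\xi_j/\sigma_j)h_j^\T\Pi_j^++(1-\rho)\hat B_j+\hat D_{j+1}.
\]
Pairing with $\Lambda_{j+1}$ and summing yields \eqref{eq:rep}. The second form of $J$ follows from $(1-\rho)\hat B_j+\hat D_{j+1}=\hat B_{j+1}-\rho\hat B_j$ and \eqref{eq:rec}.
\emph{(ii)}~Condition \eqref{eq:real} gives \eqref{eq:adm}, and we have $X_jh_j=b_j$ and $U_j=X_jh_jh_j^\T$. The given sequences and the adjoint solution through $\Lambda_1$ thus obey the same forward recursion from the same initial values.
\end{proof}

\section{Sharp stability bounds for the invariant-prior estimator}\label{sec:main}
By \eqref{eq:rep}, it suffices to bound adjoint solutions with $\norm{\Lambda_k}=1$, and we assume this normalization throughout the section. Then $X_j\ne0$ for all $j$. We separate its length $x_j=\norm{X_j}$ from its direction $\Theta_j=X_j/x_j$ and set
\begin{equation}\label{eq:defs}
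\begin{gathered}
m_j=\frac{x_j-\rho x_{j-1}}q,\qquad t_j=\frac{\sqrt{\rho x_{j-1}x_j}}q\,\norm{\Theta_j-\Theta_{j-1}},\qquad a_j=\ip{\Lambda_j}{\Theta_j},\\
s_j=\Bigl(\norm{b_j}^2+\frac q2\,(t_j^2+t_{j+1}^2)\Bigr)^{1/2},\qquad v_j=\rho m_{j+1}-m_j.
\end{gathered}
\end{equation}
For $j\le1$ we have $X_{j-1}=\rho X_j$, so that $t_j=0$ and $m_j=a_j=x_j$. Hence $s_j=v_j=0$ for $j\le0$.

\begin{lemma}[Radial identity]\label{lem:radial}
For all $j\in\mathbb Z$,
\begin{gather}
\norm{\Lambda_j}^2=m_j^2+t_j^2,\qquad x_jv_j=s_j^2,\label{eq:radial}\\
x_j\le m_j\le a_j\le\rho m_{j+1},\qquad a_j\le\rho^{\,k-j},\qquad x_{j-1}\le\rho x_j.\label{eq:chain}
\end{gather}
\end{lemma}
\begin{proof}
The definition of $t_j$ says that $\rho\ip{X_{j-1}}{X_j}=\rho x_{j-1}x_j-q^2t_j^2/2$. Together with $q\Lambda_j=X_j-\rho X_{j-1}$, this gives the first identity in \eqref{eq:radial}, as well as
\[
\ip{\Lambda_j}{X_j}=m_jx_j+qt_j^2/2,\qquad \rho\ip{\Lambda_{j+1}}{X_j}=\rho m_{j+1}x_j-qt_{j+1}^2/2.
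\]
By \eqref{eq:rec}, $\rho\ip{\Lambda_{j+1}}{X_j}=\ip{\Lambda_j}{X_j}+\norm{b_j}^2$. The second identity in \eqref{eq:radial} and $m_j\le a_j\le\rho m_{j+1}$ follow. For $j\ge k$ we have $a_j\le\norm{\Lambda_j}=\rho^{k-j}$, and $a_j\le\rho a_{j+1}$ extends this to all $j$. If $x_{j-1}\le m_{j-1}$, then $x_j=\rho x_{j-1}+qm_j\le\rho^2m_j+qm_j=m_j$, so $x_j\le m_j$ by induction from $j=1$. Finally, $\rho x_{j-1}=x_j-qm_j\le\rho^2x_j$.
\end{proof}

The sensitivity $b_j$ to the residual and the rotation $t_j$ are thus both paid for by the growth of one bounded scalar sequence. The next lemma controls the offset and the variation.

\begin{lemma}\label{lem:sum}
It holds that $\sum_{j\le k}\norm{\Lambda_j}\le1/(1-\rho)$.
\end{lemma}
\begin{proof}
Let $T_j=\ip{\Lambda_j}{X_j}=a_jx_j$. Then $0<T_j\le\rho^{2(k-j)}$ by \eqref{eq:chain}, and $T_{j+1}-T_j=\norm{b_j}^2+q\norm{\Lambda_{j+1}}^2$ by \eqref{eq:rec}. Summation by parts gives
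\[
q\sum_{i\ge0}\rho^{-i}\norm{\Lambda_{k-i}}^2\le\sum_{i\ge0}\rho^{-i}(T_{k-i}-T_{k-i-1})=T_k+(1-\rho)\sum_{i\ge1}\rho^{-i}T_{k-i}\le1+\rho.
\]
Since $(1+\rho)/q=1/(1-\rho)=\sum_{i\ge0}\rho^i$, the Cauchy--Schwarz inequality proves the claim.
\end{proof}

The gain of the residual comes from a matrix scaling problem \citep{Sinkhorn1964,MarshallOlkin1968}. For each $N\ge1$ there is a unique positive vector $\eta\in\R^N$ such that
\begin{equation}\label{eq:eta}
\eta_i\textstyle\sum_{j=1}^N\rho^{|i-j|}\eta_j=1,\qquad i=1,\dots,N.
\end{equation}
Indeed, \eqref{eq:eta} is the stationarity condition of the strictly convex and coercive function $\frac12\sum_{i,j}\rho^{|i-j|}\eta_i\eta_j-\sum_i\log\eta_i$. Uniqueness gives $\eta_1=\eta_N$. Define
\begin{equation}\label{eq:G}
G_N=\frac{\rho}{2\eta_1},\qquad G=\sup_{N\ge1}G_N.
\end{equation}
The sequence $g_i=\sum_{j=1}^N\rho^{|i-j|}\eta_j$, $0\le i\le N+1$, satisfies $g_0=\rho g_1$, $g_{N+1}=\rho g_N$ and
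\begin{equation}\label{eq:g}
g_i=1/\eta_i,\qquad (1+\rho^2)g_i-\rho(g_{i-1}+g_{i+1})=q\eta_i,\qquad 1\le i\le N.
\end{equation}

\begin{lemma}[Extremal regressors]\label{lem:scale}
With $N=k-1$, it holds that $\sum_{j=1}^Ns_j\le G_N$. If $n=1$, $h_j=\eta_j\un_1^\T$ for $1\le j\le N$ and $\Lambda_k=\un_1$, then $b_j=s_j=\eta_jx_j$ and equality holds. The sequence $G_N$ is nondecreasing.
\end{lemma}
\begin{proof}
By \eqref{eq:defs}, $qv_j=\rho(x_{j-1}+x_{j+1})-(1+\rho^2)x_j$. Let $W_j=g_jx_{j+1}-g_{j+1}x_j$. Then \eqref{eq:g} gives $q(g_jv_j+\eta_jx_j)=\rho(W_j-W_{j-1})$, while $W_0=0$ and $W_N=qg_Nm_k$. By \eqref{eq:radial} and $m_k\le1$,
\[
\sum_{j=1}^Ns_j=\sum_{j=1}^N\sqrt{(g_jv_j)(\eta_jx_j)}\le\frac12\sum_{j=1}^N(g_jv_j+\eta_jx_j)=\frac{\rho g_Nm_k}2\le G_N.
\]
For the stated data, \eqref{eq:rec} shows that all $\Lambda_j$ and $X_j$ are positive multiples of $\un_1$. Hence $t_j=0$, $m_k=1$, $s_j=b_j=\eta_jx_j$ and $g_jv_j=\eta_jx_j$, so both inequalities are equalities. Placing a zero regressor in front of these data leaves the sum unchanged, which gives $G_N\le G_{N+1}$.
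\end{proof}

\begin{proposition}[Value of $G$]\label{prop:G}
For all $\rho\in(0,1)$,
\[
\frac{1+\rho}2\,\ee^{-\rho/2}\,\frac\rho{\sqrt q}\ \le\ G\ \le\ \frac\rho{\sqrt{\ee q}}.
\]
In particular, $G=(1+o(1))/\sqrt{\ee q}$. For each $\rho$ and all sufficiently large $N$, it holds that $\max_i\eta_i^2<q$.
\end{proposition}
\begin{proof}
Let $l\in\{1,\dots,N\}$ maximize $g_i$, and let $g_*^2=(1+\rho)/(1-\rho)$. By \eqref{eq:g},
\[
\rho(2g_i-g_{i-1}-g_{i+1})=q/g_i-(1-\rho)^2g_i.
\]
At $i=l$ this gives $g_l\le g_*$. The right-hand side is therefore nonnegative for all $i$, so $g$ is concave. Moreover, $g_l\ge g_i\ge g_l^{-1}\sum_j\rho^{|i-j|}$, and taking $i=\lceil N/2\rceil$ shows that $g_l\to g_*$ as $N\to\infty$.

Let $g_i^-$ and $g_i^+$ be the parts of the sum defining $g_i$ with $j<i$ and $j>i$. Directly from the sums,
\begin{equation}\label{eq:gpm}
g_{i\pm1}-\rho g_i=(q/\rho)\,g_i^\pm,\qquad g_{i+1}^-=\rho(g_i^-+\eta_i),\qquad g_i^+=\rho(g_{i+1}^++\eta_{i+1}).
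\end{equation}
The first relation gives $g_l^\pm\le\rho g_l/(1+\rho)$. Since $g_l^-+g_l^+=g_l-1/g_l\to2\rho g_*/(1+\rho)$, both terms tend to $\rho g_*/(1+\rho)$, and $g_l^-g_l^+\to\rho^2/q$.

Put $\epsilon=\log(1/\rho)$, so that $q/\rho=2\sinh\epsilon$. For $1\le i<l$, concavity and \eqref{eq:gpm} give $\zeta_i:=\log(g_{i+1}/g_i)\in[0,\epsilon]$ and
\[
g_{i+1}^-g_{i+1}^+-g_i^-g_i^+=\eta_ig_i^+-\eta_{i+1}g_{i+1}^-=\frac{\sinh\zeta_i}{\sinh\epsilon}\in\Bigl[\frac{\zeta_i}{\sinh\epsilon},\frac{\zeta_i}{\epsilon}\Bigr].
\]
Summing, with $g_1^-=0$, yields $\epsilon\,g_l^-g_l^+\le\log(g_l/g_1)\le\sinh(\epsilon)\,g_l^-g_l^+$. As $N\to\infty$, we have $g_1\to2G/\rho$, and thus
\[
\frac{\epsilon\rho^2}q\le\log\frac{\rho(1+\rho)}{2G\sqrt q}\le\frac\rho2.
\]
The right inequality is the lower bound on $G$. The left one reads $\log(G\sqrt q/\rho)\le\log\cosh(\epsilon/2)-(\epsilon/2)\coth\epsilon$. This function of $\epsilon$ tends to $-1/2$ at zero and has the derivative $(\epsilon-\sinh\epsilon)/(2\sinh^2\epsilon)<0$, which gives the upper bound. Finally, concavity and $g_1=g_N$ give $\max_i\eta_i^2=\eta_1^2\to\rho^2/(4G^2)\le q\,\ee^\rho/(1+\rho)^2<q$.
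\end{proof}

The last lemma bounds the overshoot. Here the normalization in \eqref{eq:ipe} enters through \eqref{eq:adm}. Let
\begin{equation}\label{eq:c0}
R=(r_p/q)^{1/4},\qquad c_0=\min\Bigl\{\frac{1+q}{2\sqrt q},\ 2+\frac R{\sqrt8}\Bigr\}.
\end{equation}

\begin{lemma}[Overshoot]\label{lem:over}
For admissible $h_j$ and all $i$, it holds that $\sqrt{\lambda_p}\,\norm{\Lambda_iQ^{-1/2}}\le c_0\,\rho^{\,k-i}$.
\end{lemma}
\begin{proof}
In this proof, a bar on a quantity with index $j$ denotes multiplication by $\rho^{j-k}$. We have to bound $f_j=\sqrt{\lambda_p}\norm{\bar\Lambda_jQ^{-1/2}}\le\norm{\bar\Lambda_j}$ at $j=i$. As in the Kantorovich inequality, $(I-\Pi_i)(\Pi_i-qI)\succeq0$ gives
\[
(1+q)a_ix_i\ge x_i^2+q\norm{\Lambda_i}^2\ge2\sqrt q\,x_i\norm{\Lambda_i}.
\]
Since $\bar a_i\le1$, we obtain $f_i\le(1+q)/(2\sqrt q)$. If $q>2/R^2$, this is at most $1/2+R/\sqrt8$ and we are done. Assume therefore that $q\le2/R^2$. With $z_j=\max\{f_j-1,0\}$, it remains to show that $z_i\le1+R/\sqrt8$.

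By Lemma~\ref{lem:radial}, $\bar m_j$ is nondecreasing, $\bar x_j\le\bar m_j\le1$, $z_j\le\bar t_j$, and
\begin{equation}\label{eq:budget}
\bar x_j(\bar m_{j+1}-\bar m_j)=\bar s_j^2\ge\norm{\bar b_j}^2+\frac q2(z_j^2+z_{j+1}^2).
\end{equation}
By \eqref{eq:rec}, $\bar\Lambda_{j+1}-\bar\Lambda_j=\bar b_jh_j^\T$, so \eqref{eq:adm} gives $|z_{j+1}-z_j|\le\sqrt{r_p}\norm{\bar b_j}$. Therefore
\begin{equation}\label{eq:zvar}
|z_{j+1}^2-z_j^2|\le R^2\,\norm{\bar b_j}\sqrt q\,(z_j+z_{j+1})\le R^2\bar s_j^2.
\end{equation}
Since $z_j=0$ for $j\le1$ and for $j\ge k$, summing gives $2z_i^2\le R^2\sum_j\bar m_j(\bar m_{j+1}-\bar m_j)\le R^2/2$. Thus $z_i\le R/2$, which suffices for $R\le6$.

For $R>6$ we localize. Let $M=\lceil1/(2Rq)\rceil$, $\mu=\bar m_{i-M}$ and $S=\sum_{j=i-M}^{i+M-1}\bar s_j^2$. Since $\bar x_{j+1}=\rho^2\bar x_j+q\bar m_{j+1}\le\bar x_j+q$, \eqref{eq:budget} yields
\[
S\le\bigl(\mu+(2M-1)q\bigr)(1-\mu)\le\tfrac14\bigl(1+(2M-1)q\bigr)^2\le\tfrac14(1+1/R+2/R^2)^2.
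\]
Let $z_-$ and $z_+$ be the minima of $z_j$ over $[i-M,i]$ and $[i,i+M]$. Then $qM(z_-^2+z_+^2)\le S$ by \eqref{eq:budget}, and \eqref{eq:zvar} gives $2z_i^2\le z_-^2+z_+^2+R^2S\le(2R+R^2)S$. Hence
\[
\sqrt8\,z_i\le(R+1)(1+1/R+2/R^2)=R+2+3/R+2/R^2\le R+\sqrt8.\qedhere
\]
\end{proof}

We use the ISS notion of \citet[Def.~5]{Lazar2026}, a uniform exponential version of that of \citet{JiangWang2001}.

\begin{definition}[Valid constants]\label{def:iss}
The constants $c\ge1$, $\nu\in[0,1)$ and $\gamma_B,\gamma_D,\gamma_\xi\ge0$ are \emph{valid} if
\begin{equation}\label{eq:iss}
\norm{E_k}\le c\,\nu^{\,k-k_0}\norm{E_{k_0}}+\gamma_B\beta+\gamma_Dd+\gamma_\xi\kappa
\end{equation}
for all regressors, measurements and comparators and all $k>k_0\ge1$. Here $\beta=\max_j\Qnorm{B_j}$, $d=\max_j\Qnorm{D_{j+1}}$ and $\kappa=\max_j\norm{\xi_j}/\sigma_j$, with $k_0\le j<k$.
\end{definition}

\begin{theorem}[Improved ISS constants]\label{thm:iss}
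For all $n,p\ge1$, $Q\succ0$, $\sigma>0$ and $\rho\in(0,1)$, the constants
\[
\nu=\rho,\qquad c=c_0\sqrt{\lambda_1/\lambda_p},\qquad \gamma_B=\sqrt{\lambda_1},\qquad\gamma_D=\frac{\sqrt{\lambda_1}}{1-\rho},\qquad\gamma_\xi=\sqrt{\lambda_1}\,G
\]
are valid, with $G$ and $c_0$ from \eqref{eq:G} and \eqref{eq:c0}. For $k_0=1$ no transient term is needed:
\begin{equation}\label{eq:start}
\Qnorm{E_k}\le\beta+\frac d{1-\rho}+G\kappa.
\end{equation}
\end{theorem}
\begin{proof}
Choose $\Lambda_k$ of norm one with $\ip{\hat E_k}{\Lambda_k}=\Qnorm{E_k}$. By \eqref{eq:rep}, $\norm{b_j}\le s_j$ and Lemma~\ref{lem:scale},
\[
\Qnorm{E_k}\le\ip{\hat E_{k_0}}{\Lambda_{k_0}}+\bigl((1-\rho)\beta+d\bigr)\sum_{j=k_0+1}^k\norm{\Lambda_j}+G\kappa.
\]
The first term equals $\ip{E_{k_0}}{\Lambda_{k_0}Q^{-1/2}}$, which is at most $c_0\lambda_p^{-1/2}\rho^{k-k_0}\norm{E_{k_0}}$ by Lemma~\ref{lem:over}. Lemma~\ref{lem:sum} and $\norm{E_k}\le\sqrt{\lambda_1}\Qnorm{E_k}$ now give \eqref{eq:iss}. If $k_0=1$, then $E_1=B_1$ and the first term is at most $\beta\norm{\Lambda_1}=(1-\rho)\beta\sum_{j\le1}\norm{\Lambda_j}$. Adding this to the second term before applying Lemma~\ref{lem:sum} gives \eqref{eq:start}.
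\end{proof}

By \eqref{eq:start}, for a constant plant and zero residuals, the IPE is never farther from the plant than the offline operator is, in the norm $\Qnorm\cdot$. This holds for any regressors and any length of memory.

\begin{remark}[Comparison with earlier analyses]
The proof in \citet{Lazar2026} uses the Lyapunov function $\norm{E_kP_{k|k-1}^{-1/2}}$ and applies $P_{k|k-1}\succeq qQ$ at every step, which costs a factor $q^{-1/2}$. Theorem~\ref{thm:iss} multiplies the gains $\gamma_B$ and $\gamma_D$ obtained there by $\sqrt q$, the gain $\gamma_\xi$ by at most $\ee^{-1/2}$, and $c$ by $c_0\sqrt q<1$. Several of our ingredients are classical. The adjoint recursion and the quadratic quantity $T_j$ belong to the duality between filtering and control \citep{Kailath2000}. Lemma~\ref{lem:radial} is a discrete analogue of the inequality of \citet{Kato1972}, in which we keep the remainder. Estimate \eqref{eq:zvar} follows the usual proof of the Sobolev inequality $2\max\psi^2\le\int(\psi^2+\psi'^2)$ on the line.
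\end{remark}

\subsection{A joint bound for the three inputs}
The offset and the variation are coupled by $D_{j+1}=B_{j+1}-B_j$, so one gain can be traded for the other. Lemma~\ref{lem:radial} captures this trade-off. Define
\[
F(\kappa,u_1,u_2)=\max_{0\le\theta\le\pi/2}\bigl(\kappa\cos\theta+\min\{u_1\cos\theta,\,u_2\sin\theta\}\bigr),\qquad \ell=4+\sqrt{4+2\log(1/q)}.
\]

\begin{theorem}[Joint bound]\label{thm:joint}
In the setting of Theorem~\ref{thm:iss}, for all data and all $k>k_0\ge1$,
\[
\norm{E_k}\le c\,\rho^{\,k-k_0}\bigl(\norm{E_{k_0}}+\norm{B_{k_0}}\bigr)+\sqrt{\lambda_1}\Bigl(G\,F\bigl(\kappa,\sqrt{r_1}\,\beta,d/\sqrt q\bigr)+\ell\beta+2d\Bigr).
\]
For $k_0=1$, the first term can be replaced by $2\sqrt{\lambda_1}\,\beta$.
\end{theorem}
\begin{proof}
Choose $\Lambda_k$ as in the proof of Theorem~\ref{thm:iss}. The planar vector $(\norm{b_j},\sqrt q(t_j+t_{j+1})/2)$ has length at most $s_j$, so the sum of these vectors over $j<k$ has length at most $G$. Hence there is $\theta\in[0,\pi/2]$ with
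\begin{equation}\label{eq:split}
\textstyle\sum_{j<k}\norm{b_j}\le G\cos\theta,\qquad \sqrt q\sum_{j<k}t_j\le G\sin\theta.
\end{equation}
We bound $J$ in two ways. Its second form in \eqref{eq:J}, with $\norm{\hat B_k}\le\beta+d$ and $\norm{h_j}\le\sqrt{r_1}$, gives
\begin{equation}\label{eq:J1}
J\le\beta+d+|\ip{\hat B_{k_0}}{\Lambda_{k_0}}|+G\sqrt{r_1}\,\beta\cos\theta.
\end{equation}
In its first form, the terms $(1-\rho)\hat B_j$ contribute at most $\beta$ by Lemma~\ref{lem:sum}. For the terms $\hat D_{j+1}$, we split $\Lambda_j$ into $Y_j=a_j\Theta_j$ and a remainder, whose squared norm is $\norm{\Lambda_j}^2-a_j^2\le t_j^2$. By \eqref{eq:split} and $t_k\le1$, the remainders contribute at most $d+Gd\sin\theta/\sqrt q$. By summation by parts and $\norm{Y_j}\le1$, the $Y_j$ contribute at most $2\beta+d+\beta V$, where
\[
V=\sum_{j<k}\norm{Y_{j+1}-Y_j}\le1+\sum_{j<k}a_j\norm{\Theta_{j+1}-\Theta_j},
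\]
because $a_j$ increases to $a_k\le1$. From $qt_{j+1}^2\le2x_jv_j$ and \eqref{eq:chain},
\[
a_j^2\norm{\Theta_{j+1}-\Theta_j}^2\le2v_ja_j\frac{qm_{j+1}}{x_{j+1}}=2v_ja_j\Bigl(1-\frac{\rho x_j}{x_{j+1}}\Bigr)\le2v_ja_j\Bigl(1-\rho+\log\frac{x_{j+1}}{x_j}\Bigr).
\]
Here $\sum_{j<k}v_j\le m_k\le1$ and $(1-\rho)\sum_{j<k}a_j\le1$. Moreover, $\Pi_j\succeq qI$ gives $a_j\le\min\{1,x_j/q\}$, and $x_j$ increases to $x_k\le1$. Thus
\[
\sum_{j<k}a_j\log\frac{x_{j+1}}{x_j}\le\int_0^1\min\{1,x/q\}\,\frac{\mathrm dx}x=1+\log(1/q).
\]
The Cauchy--Schwarz inequality yields $V\le\ell-3$, and therefore
\begin{equation}\label{eq:J2}
J\le\ell\beta+2d+G\,(d/\sqrt q)\sin\theta.
\end{equation}
Insert the smaller of \eqref{eq:J1} and \eqref{eq:J2} into \eqref{eq:rep}, whose residual term is at most $G\kappa\cos\theta$. The two terms containing $\Lambda_{k_0}$ are bounded by Lemma~\ref{lem:over}. If $k_0=1$, each of them is at most $\beta$, since $\norm{\Lambda_1}=a_1\le1$.
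\end{proof}

\section{Worst-case evaluation}\label{sec:lower}
We now construct data that match the bounds of Section~\ref{sec:main}. As in Definition~\ref{def:iss}, the regressors range over all of $\R^p$. A particular dictionary or feedback law may exclude these data and admit smaller constants. We say that data have \emph{size} $(\beta,d,\kappa)$ if $\Qnorm{B_j}\le\beta$, $\Qnorm{D_{j+1}}\le d$ and $\norm{\xi_j}/\sigma_j\le\kappa$ for all $j\ge1$.

\begin{theorem}[Lower bounds]\label{thm:lower}
\emph{(i)}~All valid constants satisfy $\nu\ge\rho$ and $\gamma_B\ge\sqrt{\lambda_1}$. If $q\le r_1$, they also satisfy $\gamma_\xi\ge\sqrt{\lambda_1}\,G$.

\emph{(ii)}~If $p\ge2$, all valid constants satisfy $c\ge(1-o(1))\sqrt{\lambda_1/\lambda_p}\;R/\sqrt8$.

\emph{(iii)}~If $p\ge3$, then for all $\beta,d,\kappa\ge0$ and every sufficiently large $k$, depending on $\rho$, there are data of size $(\beta,d,\kappa)$ with
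\[
\norm{E_k}\ge(1-o(1))\sqrt{\lambda_1}\,G\,F\bigl(\kappa,\sqrt{r_3}\,\beta,d/\sqrt q\bigr).
\]
The term $o(1)$ does not depend on $\beta,d,\kappa$ or $k$.
\end{theorem}
\begin{proof}
We may take $n=1$, since further rows of $B_j$ and $\xi_j$ can be set to zero.

\emph{(i) Decay rate, offset and residual:} Let $B_j=0$, and let $\ph_j$ and $\xi_j$ be nonzero exactly for $j=1$. Then $E_k=\rho^{k-2}E_2\ne0$, so $\nu\ge\rho$. Next, let $\ph_j=0$, $\xi_j=0$ and $\hat B_j=\un_1$ for all $j$. Then $\norm{E_k}=\sqrt{\lambda_1}$, and $k\to\infty$ gives the bound on $\gamma_B$. Finally, if $q\le r_1$, the extremal regressors of Lemma~\ref{lem:scale} are admissible for large $N$ by Proposition~\ref{prop:G}. With $B_j=0$ and $\xi_j=-\sigma_j$, we have $E_1=0$ and $\ip{\hat E_{N+1}}{\un_1}=G_N$ by \eqref{eq:rep}. Letting $N\to\infty$ gives the bound on $\gamma_\xi$.

\emph{(ii) Overshoot:} We prescribe a pulse in the last coordinate of the adjoint solution. Fix $\delta>0$. By approximating $\ee^{-|t|}/\sqrt2$ and translating, choose $H>0$ and a smooth $\psi$ with compact support in $(0,H)$ such that $\psi(H/2)=1/\sqrt2$ and $\int(\psi^2+\psi'^2)\le1+\delta$. Implied constants may depend on these choices. Let $\tau=qR^2=\sqrt{qr_p}$ and $k=1+\lceil H/\tau\rceil$, and note that $\tau\to0$ and $q/\tau\to0$.

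Let a tilde denote multiplication by $\rho^{j-1}$. This does not affect \eqref{eq:real}, and \eqref{eq:rec} becomes
\[
\tilde\Lambda_{j+1}=\tilde\Lambda_j+\tilde U_j,\qquad\tilde X_{j+1}=\tilde X_j+q(\tilde\Lambda_{j+1}-\tilde X_j).
\]
Start from $\tilde\Lambda_1=\tilde X_1=\un_1$, use only the coordinates $1$ and $p$, and set
\[
\tilde\Lambda_j^{(p)}=R\,\psi\bigl((j-1)\tau\bigr),\qquad \tilde U_j^{(1)}=(\tilde U_j^{(p)})^2/r_p-\tilde U_j^{(p)}\tilde X_j^{(p)}+\delta\tau/H.
\]
Over the $O(1/\tau)$ steps we obtain, in turn, $\tilde U_j^{(p)}=O(R\tau)$, $\tilde X_j^{(p)}=O(1/R)$, $\tilde U_j^{(1)}=O(\tau)$, $\tilde\Lambda_j^{(1)}=O(1)$ and $\tilde X_j^{(1)}=1+O(q/\tau)$. Hence
\[
\ip{\tilde U_j}{\tilde X_j}-\sum_i\frac{(\tilde U_j^{(i)})^2}{r_i}=\frac{\delta\tau}H+\tilde U_j^{(1)}(\tilde X_j^{(1)}-1)-\frac{(\tilde U_j^{(1)})^2}{r_1}=\frac{\delta\tau}H+O(q)>0
\]
for small $q$, and Lemma~\ref{lem:adj}(ii) supplies admissible regressors. Riemann sums and summation by parts give
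\[
\sum_j\frac{(\tilde U_j^{(p)})^2}{r_p}\to\int\psi'^2,\qquad
-\sum_j\tilde U_j^{(p)}\tilde X_j^{(p)}=q\sum_j\tilde\Lambda_{j+1}^{(p)}\bigl(\tilde\Lambda_{j+1}^{(p)}-\tilde X_j^{(p)}\bigr)\to\int\psi^2.
\]
Thus $\tilde\Lambda_k=\tilde\Lambda_k^{(1)}\un_1$ with $0<\tilde\Lambda_k^{(1)}\le2+2\delta+o(1)$. At $k_0=1+\lfloor H/(2\tau)\rfloor$, we have $\tilde\Lambda_{k_0}^{(p)}=(1+o(1))R/\sqrt2$.

Let $B_j=0$ for all $j$. The errors $\hat E_{k_0}$ that can be produced by $\xi_1,\dots,\xi_{k_0-1}$ form a subspace, and we claim that it contains $\un_p$. Suppose that a row $\Lambda'$ is orthogonal to this subspace. By \eqref{eq:rep} on the interval $[1,k_0]$, the adjoint solution that equals $\Lambda'$ at time $k_0$ has $b_j=0$ for $j<k_0$. By \eqref{eq:rec}, it has $X_j=\rho^{k_0-j}\Lambda'$, so $\Lambda'h_j=0$ for these $j$. These $h_j$ span the plane of the coordinates $1$ and $p$: the first is a nonzero multiple of $\un_1^\T$, and a later one has a nonzero last entry. This proves the claim.

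Choose the residuals so that $\hat E_{k_0}=\un_p$ and $\xi_j=0$ for $j\ge k_0$. Then \eqref{eq:rep} gives $\hat E_k^{(1)}=\rho^{k-k_0}\tilde\Lambda_{k_0}^{(p)}/\tilde\Lambda_k^{(1)}$, where $\rho^{k-k_0}=1-O(q/\tau)$. Therefore
\[
c\ge\frac{\norm{E_k}}{\norm{E_{k_0}}}\ge(1-o(1))\sqrt{\frac{\lambda_1}{\lambda_p}}\,\frac R{\sqrt8\,(1+\delta)},
\]
and $\delta$ was arbitrary.

\emph{(iii) Rotating plant:} We wind a thin helix around the extremal solution of Lemma~\ref{lem:scale}. Let $N=k-1\ge1/q$ be so large that $G_N\ge(1-q)G$ and $\eta_j^2<q$. In this part, $x_j$, $m_j$ and $s_j=x_j/g_j\le\sqrt q$ refer to that extremal solution. Fix $\delta\in(0,\pi/4)$ and $\theta\in[\delta,\pi/2-\delta]$. Implied constants depend only on $\delta$, $Q$ and $\sigma$.

We first check that $x_j/g_j$ varies slowly. The ratio $\pi_j=x_j/m_j$ is the first diagonal entry of $\Pi_j$. It satisfies $\pi_1=1$ and $\pi_{j+1}\ge(1-q)^2\pi_j+q$, so $\pi_j\ge1/2$ by induction. Hence $\rho x_{j-1}=x_j-qm_j=(1+O(q))x_j$, and
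\[
\rho(x_{j+1}-2x_j+x_{j-1})=\bigl(q\eta_j^2+(1-\rho)^2\bigr)x_j=O(q^2)x_j.
\]
Likewise, $g_{j+1}/g_j\in[\rho,1/\rho]$, and the second differences of $g_j$ are $O(q^2)g_j$ by \eqref{eq:g}. The first and second differences of $x_j/g_j$ at $1\le j\le N$ are therefore $O(q)s_j$ and $O(q^2)s_j$.

Choose a cutoff $\chi_j\in[0,1]$ that vanishes for $j\in\{0,1,k-1,k\}$, equals one except at $O(q^{-3/4})$ indices, and has first and second differences $O(q^{3/4})$ and $O(q^{3/2})$. The first and second differences of $A_j=\chi_jx_j/g_j$ are then $O(q^{3/4})s_j$ and $O(q^{3/2})s_j$, and
\begin{equation}\label{eq:cut}
\textstyle G\ge\sum_{j=1}^Ns_j\ge\sum_{j=1}^N\chi_js_j\ge G_N-O(q^{-1/4})=(1-o(1))G.
\end{equation}
Use only the first three coordinates, and identify the second and third with one complex coordinate. Define
\[
w=(1-\delta)\sqrt{r_3}\cot\theta,\qquad\omega=w\sqrt q,\qquad X_j=\Bigl(x_j,\ \frac{\sin\theta}wA_j\ee^{\ii\omega j}\Bigr),\quad0\le j\le k,
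\]
and let $\Lambda_j=(X_j-\rho X_{j-1})/q$ and $U_j=\rho\Lambda_{j+1}-\Lambda_j$. Then \eqref{eq:rec} holds, $\Lambda_1=X_1$, $\Lambda_k=\un_1$, and $qU_j=\rho(X_{j+1}+X_{j-1})-(1+\rho^2)X_j$. Since
\begin{align*}
\rho(A_{j+1}\ee^{\ii\omega}+A_{j-1}\ee^{-\ii\omega})-(1+\rho^2)A_j
&=\rho\cos\omega\,(A_{j+1}-2A_j+A_{j-1})+\ii\rho\sin\omega\,(A_{j+1}-A_{j-1})\\
&\quad-\bigl(2\rho(1-\cos\omega)+(1-\rho)^2\bigr)A_j\\
&=-qw^2A_j+O(q^{5/4})s_j,
\end{align*}
we obtain $U_j=s_j\bigl(\eta_j,\,-(\chi_jw\sin\theta+O(q^{1/4}))\,\ee^{\ii\omega j}\bigr)$. Consequently,
\[
\ip{U_j}{X_j}=s_j^2\bigl(1-\chi_j^2\sin^2\theta+O(q^{1/4})\bigr),\qquad
\norm{U_j}^2/r_3\le s_j^2\bigl((1-\delta)^2\cos^2\theta+O(q^{1/4})\bigr).
\]
So \eqref{eq:real} holds for small $q$, and Lemma~\ref{lem:adj}(ii) supplies admissible regressors with $b_j\ge s_j(\cos\theta-O(q^{1/4}))$.

Let $\hat B_j=(0,\beta'\ee^{\ii\omega j})$ with $\beta'=\min\{\beta,d/\omega\}$, and let $\xi_j=-\kappa\sigma_j$. These data have size $(\beta,d,\kappa)$. Since $E_1=B_1$ and $\ip{\hat B_k}{\un_1}=0$, relations \eqref{eq:rep}, \eqref{eq:J} and \eqref{eq:cut} give
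\[
\ip{\hat E_k}{\un_1}=\sum_{j=1}^N\bigl(\kappa b_j-\ip{\hat B_j}{U_j}\bigr)\ge(1-o(1))\,G\,(\kappa\cos\theta+\beta'w\sin\theta).
\]
Here $\beta'w\sin\theta=\min\{(1-\delta)\sqrt{r_3}\beta\cos\theta,\,(d/\sqrt q)\sin\theta\}$. Restricting the maximum in $F$ to $[\delta,\pi/2-\delta]$ loses at most a factor $\cos\delta$. Since $\norm{E_k}\ge\sqrt{\lambda_1}\ip{\hat E_k}{\un_1}$ and $\delta$ was arbitrary, the claim follows.
\end{proof}

Parts (i) and (ii) settle every constant except $\gamma_D$. For $p\ge3$, letting $k\to\infty$ in part (iii) shows that valid gains satisfy
\begin{equation}\label{eq:nec}
\gamma_B\beta+\gamma_Dd\ge(1-o(1))\sqrt{\lambda_1/(\ee q)}\;F\bigl(0,\sqrt{r_3}\,\beta,d/\sqrt q\bigr)\qquad\text{for all }\beta,d\ge0.
\end{equation}
Take $d=\sqrt q$, let $\rho\to1$ and then $\beta\to\infty$. It follows that $\gamma_B=o(q^{-1/2})$ forces $\gamma_D\ge(1-o(1))\sqrt{\lambda_1/\ee}/q$. Given its value of $\gamma_B$, the gain $\gamma_D$ of Theorem~\ref{thm:iss} is thus optimal up to a factor $2\sqrt\ee+o(1)$. For isotropic priors, $r_1=r_3$, and the leading terms in Theorems~\ref{thm:joint} and~\ref{thm:lower}(iii) coincide.

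\begin{corollary}[Worst-case error and gain trade-off]\label{cor:astroid}
Let $Q=\lambda I$, $r=\lambda/\sigma^2$ and $p\ge3$.

\emph{(i)}~The supremum of $\norm{E_k}$ over all $k$ and all data of size $(\beta,d,\kappa)$ equals, uniformly in $(\beta,d,\kappa)$,
\[
(1+o(1))\sqrt{\frac\lambda{\ee q}}\;F\Bigl(\kappa,\sqrt r\,\beta,\frac d{\sqrt q}\Bigr)+O\bigl(\beta\sqrt{\log(1/q)}\bigr).
\]

\emph{(ii)}~Let $\alpha_B,\alpha_D\ge0$. There are valid constants with
\[
\gamma_B=(\alpha_B+o(1))\sqrt{\frac{\lambda r}{\ee q}},\qquad\gamma_D=(\alpha_D+o(1))\,\frac{\sqrt{\lambda/\ee}}q
\]
if and only if $\alpha_B^{2/3}+\alpha_D^{2/3}\ge1$. In that case $c$, $\nu$ and $\gamma_\xi$ can be taken from Theorem~\ref{thm:iss}.
\end{corollary}
\begin{proof}
\emph{(i)}~Combine Theorem~\ref{thm:lower}(iii), Proposition~\ref{prop:G} and Theorem~\ref{thm:joint} with $k_0=1$. The additive term $2d$ in Theorem~\ref{thm:joint} can be replaced by $4\beta$, since $\Qnorm{D_{j+1}}\le2\beta$ for all $j$.

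\emph{(ii)}~The inequality $\alpha_Bu_1+\alpha_Du_2\ge F(0,u_1,u_2)$ holds for all $u_1,u_2\ge0$ if and only if $\alpha_B/\cos\theta+\alpha_D/\sin\theta\ge1$ on $(0,\pi/2)$. By H\"older's inequality, the infimum of the latter expression is $(\alpha_B^{2/3}+\alpha_D^{2/3})^{3/2}$. Necessity now follows from \eqref{eq:nec} with $\beta=u_1/\sqrt r$ and $d=\sqrt q\,u_2$. Conversely, the condition gives $F(\kappa,u_1,u_2)\le\kappa+\alpha_Bu_1+\alpha_Du_2$. By Theorem~\ref{thm:joint}, the gains $\gamma_B=\sqrt\lambda(\alpha_BG\sqrt r+\ell+c)$, $\gamma_D=\sqrt\lambda(\alpha_DG/\sqrt q+2)$ and $\gamma_\xi=\sqrt\lambda\,G$ are then valid. They have the stated form because $\ell+c=O(q^{-1/4})$.
\end{proof}

Corollary~\ref{cor:astroid} shows that the dependence of \eqref{eq:start} on the variation is essential. For $\kappa=0$ and $d=2\beta$, the worst-case error of the IPE is asymptotically $\sqrt{r/(\ee q)}$ times the bound $\sqrt\lambda\,\beta$ that is obtained by keeping the offline operator.

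\section{Conclusions}
We have sharpened the ISS theorem for the invariant-prior estimator without adding assumptions. A long memory does not amplify a constant prior offset. It amplifies bounded residuals by a factor asymptotic to $(\ee q)^{-1/2}$ in the prior-weighted norm and, for $p\ge2$, initial errors by a factor of order $q^{-1/4}$. For isotropic priors and $p\ge3$, the leading-order trade-off between the offset and variation gains is an astroid. The smallest $\gamma_D$ compatible with $\gamma_B=\sqrt{\lambda_1}$ is determined here only up to a factor $2\sqrt\ee+o(1)$, and only for $p\ge3$. Its exact value, sharp gains for specific dictionaries and the stability of the closed loop are left for future work.

\end{document}
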